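# The Arity of Complementarity Conditions for Müntz Polynomials with Rationally Independent Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal P^{\boldsymbol\lambda}\subset\mathbb R^{n+1}$, $n\ge4$, be the cone of Müntz polynomials $\sum_{i=0}^n p_it^{\lambda_i}$ that are nonnegative for $t>0$. Noyan, Papp, Rudolf and Alizadeh showed that for generic exponents its complementarity set satisfies exactly two independent bilinear identities. We determine how far this can be strengthened when the differences $\lambda_i-\lambda_0$ are linearly independent over $\mathbb Q$. We admit all equations in the primal and dual variables that are composed of algebraic functions of any number of variables and arbitrary smooth functions of at most $s$ variables. At a regular complementary pair with $m\ge2$ double roots, the largest rank of a system of such equations is $2$ if $s<\min\{2m-2,\,n-m-1\}$, and $n+1$ otherwise. Hence nonsingular local systems exist at all regular pairs exactly when $s\ge\lfloor 2(n-2)/3\rfloor$. In particular, for $n\ge5$, formulas in algebraic functions and special functions of one variable give no third independent equation at any regular pair with $m\ge2$.

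**Keywords.** Optimality conditions, complementary slackness, Müntz polynomials, bilinearity rank, superpositions of functions

## Introduction

In this paper we ask which functions are needed to write down complementary slackness for the cone of nonnegative Müntz polynomials. Our main result is that, for almost all exponents, the two known bilinear identities cannot be completed to a nonsingular system unless transcendental functions of about $2n/3$ variables are allowed.

The complementary pairs of a proper cone in $\mathbb R^N$ form an $N$-dimensional set. Primal-dual methods describe this set by $N$ equations, append the linear feasibility constraints, and apply Newton's method. For symmetric cones the equations are bilinear. Noyan, Papp, Rudolf and Alizadeh [9] counted the bilinear equations available for several other cones. For Müntz polynomials with $n+1\ge5$ generic exponents they found only two [9, Theorem 31]:

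$$b_1(\mathbf p,\mathbf c)=\sum_{i=0}^n p_ic_i=0,\qquad b_2(\mathbf p,\mathbf c)=\sum_{i=0}^n\lambda_ip_ic_i=0. \tag{1}$$

Gowda and Tao [4] later identified the number of bilinear equations with the dimension of the automorphism group of the cone.

A shortage of bilinear equations does not exclude other simple formulas. The $L_p$ cones have complementarity equations involving real powers [9, Example 4], and logarithms appear naturally in certificates of nonnegativity for sums of powers [3]. One might therefore expect powers, logarithms, or special functions to supply the missing $n-1$ equations. We know of no earlier result that excludes this. We exclude it for $n\ge5$ and rationally independent exponent differences, and we find the exact number of variables that the special functions must have.

The question is related to Hilbert's thirteenth problem. Ostrowski [10] gave an analytic function that is not a superposition of algebraic functions and analytic functions of one variable. Stepanova [13] constructed differentially algebraic functions of infinite analytic complexity in the sense of Beloshapka [2], and Randriambololona [11] separated the arities of restricted analytic functions by a diagonal argument. Here we must control all *implicit* equations of a given manifold of large codimension, and every unknown may occur inside the arbitrary functions. Our use of Kähler differentials follows Ax [1] and Rosenlicht [12].

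The paper is organized as follows. Section 1 defines relations of bounded arity. Section 2 gives a general criterion for their nonexistence. Section 3 describes the regular complementary pairs of the Müntz cone, and Section 4 contains the main results. Section 5 treats related cones. A lemma on fields is proved in the Appendix.

### Notation

We fix real numbers $\lambda_0<\dots<\lambda_n$ and put $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_n)$ and $\mu_i=\lambda_i-\lambda_0$. We call $\boldsymbol\lambda$ *independent* if $\mu_1,\dots,\mu_n$ are linearly independent over $\mathbb Q$. This holds outside a countable union of hyperplanes.

*Smooth* means $C^\infty$. A *Nash* germ is a real analytic germ that is algebraic over the field of rational functions.

All fields contain $\mathbb R$. The algebraic closure of $F$ is $\bar F$, and $\operatorname{trdeg}(F'/F)$ is the transcendence degree of $FF'$ over $F$. The space of Kähler differentials of $F$ over $\mathbb R$ is $\Omega_F$, with universal derivation $\mathsf D$. The letter $d$ is reserved for the ordinary differential of a function or power series.

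## 1 Relations of Bounded Arity

For a proper cone $\mathcal K\subset\mathbb R^N$, the *complementarity set* is

$$C(\mathcal K)=\{(\mathbf p,\mathbf c)\in\mathcal K\times\mathcal K^*\mid\langle\mathbf p,\mathbf c\rangle=0\}.$$

**Definition 1** *The* formulas of arity $s$ *at a point form the smallest class of smooth germs that contains the coordinates and is closed under the compositions $\varphi(f_1,\dots,f_\ell)$ in which either*

1. *$\varphi$ is a Nash germ and $\ell$ is arbitrary, or*
2. *$\varphi$ is an arbitrary smooth germ and $\ell\le s$.*

There is no bound on the length of a formula or on the number of different functions in it.

**Example 1 (Algebraic functions)** Polynomials, rational functions, and simple eigenvalues of matrices with polynomial entries have arity $0$. ■

**Example 2 (Closed forms)** Finite expressions in algebraic functions, real powers, exponentials, logarithms, the Lambert function, the gamma function, and Bessel functions of fixed order have arity $1$ wherever their constituents are smooth. ■

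**Definition 2** *A* complementarity relation of arity $s$ *at $z\in C(\mathcal K)$ is a formula of arity $s$ that vanishes on $C(\mathcal K)$ near $z$. We denote by $\rho_s(\mathcal K,z)$ the dimension of the space spanned by the differentials at $z$ of all such relations.*

Suppose that $N$ relations of arity $s$ are appended to the primal and dual feasibility equations of a conic program. At a solution $z$, the Jacobian of the resulting square system has corank at least $N-\rho_s(\mathcal K,z)$.

**Remark 3** Some smoothness is needed in Definition 1, since continuous functions on a cube are superpositions of addition and continuous functions of one variable [7]. Also, a relation involves only $\mathbf p$ and $\mathbf c$. Additional unknowns are not allowed.

## 2 An Approach for Proving That Relations Do Not Exist

Consider a real space with coordinates $(\mathbf x,\mathbf v,\boldsymbol\tau)$, where $\boldsymbol\tau\in\mathbb R^m$, and a point $o$ in it. Let $\mu_1,\dots,\mu_n$ be linearly independent over $\mathbb Q$. Let $T_{ji}(\mathbf x,\mathbf v)$ be rational functions that are regular and positive at $o$. Assume that the functions

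$$u_{ji}=\log T_{ji}-\mu_i\tau_j\qquad(1\le j\le m,\ 1\le i\le n) \tag{2}$$

vanish at $o$ and have independent differentials there. Let $S$ be the germ of the manifold $\{\mathbf u=0\}$. We look for relations on $S$ that involve $\mathbf x$ only.

Let $\mathcal O_X\subset\mathcal O_Y$ be the rings of formal power series at $o$ in $\mathbf x$ and in $(\mathbf x,\mathbf v,\boldsymbol\tau)$, respectively. Put

$$E=\operatorname{Frac}\mathcal O_X,\qquad K=E(\mathbf v,\boldsymbol\tau).$$

The field $K$ is purely transcendental over $E$ and closed under partial derivatives, and the forms $du_{ji}$ have coefficients in $K$. Spans are taken over $K$ unless indicated otherwise.

**Theorem 4** *Suppose that the following conditions hold.*

**(A)** *No nonzero polynomial in $(\mathbf x,\mathbf v,\boldsymbol\tau)$ vanishes on $S$.*

**(B)** *If at most $s+1$ elements of $E$ have independent differentials, then these differentials remain independent modulo $\operatorname{span}(d\mathbf u)$.*

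**(C)** *If $k\le s$, $\mathbf y\in E^k$, $\mathbf a\in E^m$, $\xi\in\operatorname{span}_E(d\mathbf x)$, and $\sum_ja_jd\tau_j-\xi\in\operatorname{span}(d\mathbf u,d\mathbf y)$, then $\mathbf a=0$.*

*Then every formula of arity $s$ in $\mathbf x$ that vanishes on $S$ has zero Taylor series.*

We need two lemmas. The first is proved in the Appendix.

**Lemma 5** *Let $E_1,E_2$ be subfields of an algebraically closed field $\mathbb U$. Suppose that a subspace $\mathcal N\subset\Omega_{\mathbb U}$ is spanned by elements of $\Omega_{E_1}$, is also spanned by elements of $\Omega_{E_2}$, and has codimension at most $M<\infty$ in $\mathbb U\,\Omega_{E_2}$. Then $\operatorname{trdeg}(E_2/\bar E_1\cap\bar E_2)\le M$.*

Let $y_1,\dots,y_k\in E$, $k\le s$, have independent differentials. By (B), we can complete $d\mathbf u,d\mathbf y$ to a basis of covectors by adding differentials of some coordinates. The dual basis consists of commuting derivations

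$$\partial/\partial u_{ji},\qquad\partial/\partial y_l,\qquad D_1,D_2,\dots \tag{3}$$

with coefficients in $K$.

**Lemma 6** *Assume* (B) *and* (C)*. If $g\in K$ and $dg\in\operatorname{span}(d\mathbf u,d\mathbf y)$, then $dg\in\operatorname{span}(d\mathbf y)$.*

**Proof.** Let $F$ be the set of $g\in K$ with $dg\in\operatorname{span}(d\mathbf u,d\mathbf y)$. It is the field of common constants of the $D_l$ in $K$. Hence it is algebraically closed in $K$ and stable under each $\partial/\partial u_{ji}$. By (B) it suffices to show $F\subset E$. Suppose this fails.

*Step 1: two larger fields.* Introduce indeterminates $Z_{ji},\zeta_j$, and put $Z'_{ji}=Z_{ji}T_{ji}$ and $\zeta'_j=\zeta_j+\tau_j$. Consider the subfields

$$E_1=E(Z,\zeta),\qquad E_2=F(Z',\zeta')$$

of $L=K(Z,\zeta)=K(Z',\zeta')$. Both are algebraically closed in $L$. On $E_2$ define $M=mn+m$ commuting derivations and $M$ closed forms:

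$$\begin{aligned}
\Delta_{ji}&=Z'_{ji}\frac{\partial}{\partial Z'_{ji}}+\frac{\partial}{\partial u_{ji}},&\theta_{ji}&=\frac{\mathsf DZ'_{ji}}{Z'_{ji}},\\
\Delta_j&=\frac{\partial}{\partial\zeta'_j}-\sum_i\mu_i\frac{\partial}{\partial u_{ji}},\qquad&\theta_j&=\mathsf D\zeta'_j .
\end{aligned}$$

Here $\partial/\partial u_{ji}$ acts only on the coefficients in $F$. We index both families by $\alpha$.

Let $\partial$ be a partial derivative with respect to one of the coordinates $\mathbf v,\boldsymbol\tau$, extended to $L$ by $\partial Z=\partial\zeta=0$. The common constants of these derivations form $E_1$. Since $\partial\mathbf y=0$, equation (2) gives

$$\partial f=\sum_\alpha\theta_\alpha(\partial)\,\Delta_\alpha f\qquad(f\in E_2), \tag{4}$$

as one checks on $F$, $Z'$ and $\zeta'$.

Let $\mathcal N\subset\Omega_L$ be the span of the forms

$$\omega_f=\mathsf Df-\sum_\alpha(\Delta_\alpha f)\theta_\alpha\qquad(f\in E_2).$$

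It has codimension at most $M$ in $L\,\Omega_{E_2}$. By (4) it annihilates every $\partial$, so $\mathcal N\subset L\otimes_{E_1}\Omega_{E_1}$. Cartan's formula, (4), and the commutativity of the $\Delta_\alpha$ give the Lie derivative

$$\mathcal L_\partial\,\omega_f=\sum_\alpha\theta_\alpha(\partial)\,\mathsf D(\Delta_\alpha f)-\sum_\alpha\partial(\Delta_\alpha f)\,\theta_\alpha=\sum_\alpha\theta_\alpha(\partial)\,\omega_{\Delta_\alpha f}.$$

Thus $\mathcal N$ is stable under $\mathcal L_\partial$. In a basis of $\Omega_{E_1}$, this operator differentiates coordinates. It therefore kills every vector of $\mathcal N$ that has minimal support and a coordinate equal to $1$. These vectors span $\mathcal N$, so $\mathcal N$ is spanned by elements of $\Omega_{E_1}$.

*Step 2: a common element.* Let $I=\bar E_1\cap\bar E_2$. Lemma 5 gives

$$\operatorname{trdeg}(E_2/I)\le M=\operatorname{trdeg}(E_2/F).$$

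If $I\subset\bar F$, this forces $I=\bar F$. Then $F\subset\bar E_1\cap K=E$, contrary to our assumption. So some element of $I$ is transcendental over $F$. The coefficients of its minimal polynomial over $L$ are algebraic over $E_1$ and over $E_2$, and hence lie in $E_1\cap E_2$. At least one of them is not in $F$.

Write this coefficient in lowest terms as

$$\frac{P(Z,\zeta)}{Q(Z,\zeta)}=\frac{P'(Z',\zeta')}{Q'(Z',\zeta')},$$

where $P,Q$ have coefficients in $E$, and $P',Q'$ have coefficients in $F$. This rational function is not constant. Both fractions remain reduced over $K$. Hence there is a $\kappa\in K^\times$ such that the coefficients of each monomial $Z^{\nu}$ satisfy

$$P_\nu(\zeta)=\kappa T^\nu P'_\nu(\zeta+\boldsymbol\tau),\qquad Q_\nu(\zeta)=\kappa T^\nu Q'_\nu(\zeta+\boldsymbol\tau).$$

*Step 3: the contradiction.* Comparing terms of top degree in $\zeta$ shows that $\kappa T^\nu\in E^\times F^\times$ for every $\nu$ occurring in $P$ or $Q$.

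Suppose two different exponents occur, and let $\eta\ne0$ be their difference. Then $T^\eta=eg$ with $e\in E^\times$ and $g\in F^\times$. By (2),

$$\sum_j\Big(\sum_i\eta_{ji}\mu_i\Big)d\tau_j-\frac{de}{e}\in\operatorname{span}(d\mathbf u,d\mathbf y).$$

The $\mu_i$ are independent over $\mathbb Q$, so this contradicts (C).

Suppose instead that only one exponent $\nu$ occurs. Then one of $P_\nu,Q_\nu$, say $P_\nu$, has degree $\ell\ge1$. Scale $P_\nu$ and $P'_\nu$ so that one chosen monomial of degree $\ell$ has coefficient $1$ in both. Now $P_\nu(\zeta)=P'_\nu(\zeta+\boldsymbol\tau)$. The two polynomials have the same leading form $H$, whose coefficients lie in $E\cap F$. In degree $\ell-1$ we obtain

$$\sum_j\tau_j\,\partial H/\partial\zeta_j\in E[\zeta]+F[\zeta].$$

A nonzero coefficient of this polynomial gives $\sum_ja_j\tau_j=e+g$ with $0\ne\mathbf a\in(E\cap F)^m$, $e\in E$, and $g\in F$. Hence $\sum_ja_jd\tau_j-de\in\operatorname{span}(d\mathbf u,d\mathbf y)$, which again contradicts (C). ■

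**Proof of Theorem 4.** Call a ring $R$ with $\mathbb R[\mathbf x]\subset R\subset\mathcal O_X$ *free* if it is closed under partial derivatives and no nonzero element of $R[\mathbf v,\boldsymbol\tau]$ restricts to zero on $S$. By (A), $\mathbb R[\mathbf x]$ is free. We show that each composition of Definition 1, applied to elements of a free ring $R$, yields an element of a free ring containing $R$. The theorem then follows by induction on the formula.

*Nash functions.* Let $\varphi$ be a Nash germ and $\mathbf y\in R^\ell$. Take a nontrivial identity $\sum_kA_k\varphi^k=0$ with polynomial coefficients. Choose a multi-index $\beta$ of least order such that some $(\partial^\beta A_k)(\mathbf y)$ is nonzero. Applying $\partial^\beta$ and substituting $\mathbf y$ gives

$$\sum_k(\partial^\beta A_k)(\mathbf y)\,\varphi(\mathbf y)^k=0.$$

So $\varphi(\mathbf y)$ is algebraic over $\operatorname{Frac}R$. The derivatives of $\varphi$ are also Nash. Adjoining all their values at $\mathbf y$ gives a ring $R'$ that is closed under derivatives and algebraic over $\operatorname{Frac}R$.

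A nonzero element of $R'[\mathbf v,\boldsymbol\tau]$ satisfies an equation over $R[\mathbf v,\boldsymbol\tau]$ with nonzero constant term. It therefore cannot vanish on $S$, and $R'$ is free.

*Functions of $s$ variables.* Let $y_1,\dots,y_s\in R$, and let $\mathcal A$ be the ring of all formal power series in the $y_l-y_l(o)$. The ring $R[\mathcal A]$ is closed under derivatives. We show that it is free. Renumber so that $dy_1,\dots,dy_k$ form a basis of the span of all the $dy_l$, and form the derivations (3).

Let $\mathcal O'$ be the localization of $\mathcal O_Y$ at the prime ideal $(\mathbf u)$, with maximal ideal $\mathfrak m$. Since $R$ is free, the field $K_R=(\operatorname{Frac}R)(\mathbf v,\boldsymbol\tau)$ lies in $\mathcal O'$. The derivations (3) have coefficients in $K_R$, so they preserve $K_R$ and $\mathcal O'$. The $D_l$ also preserve $\mathfrak m$. Both the $D_l$ and the $\partial/\partial u_{ji}$ annihilate $\mathcal A$.

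Suppose $\mathfrak m$ contains a nonzero element $\Psi=\sum_{i=1}^rg_if_i$ with $g_i\in K_R$ and $f_i\in\mathcal A$. Choose one with $r$ least, and scale it so that $g_1=1$. By minimality the $f_i$ are linearly independent over $K_R$. Each

$$D_l\Psi=\sum_{i\ge2}(D_lg_i)f_i$$

is a shorter element of $\mathfrak m$, and so is zero. Thus $D_lg_i=0$ for all $l$ and $i$. By Lemma 6, every $\partial/\partial u_{ji}$ annihilates the $g_i$, and hence $\Psi$.

The derivation $\sum u_{ji}\,\partial/\partial u_{ji}$ acts on $\mathfrak m^h/\mathfrak m^{h+1}$ as multiplication by $h$. Since it kills $\Psi\in\mathfrak m$, we get $\Psi\in\bigcap_h\mathfrak m^h=0$, a contradiction. ■

## 3 Müntz Polynomials and Regular Pairs

We substitute $t=e^\tau$ and write $\boldsymbol\phi(\tau)=(e^{\lambda_0\tau},\dots,e^{\lambda_n\tau})^\top$ and $p(\tau)=\langle\mathbf p,\boldsymbol\phi(\tau)\rangle$. Then

$$\mathcal P^{\boldsymbol\lambda}=\{\mathbf p\in\mathbb R^{n+1}\mid p(\tau)\ge0\text{ for all }\tau\in\mathbb R\}.$$

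We use two classical facts [5]. The dual cone is generated by the vectors $\boldsymbol\phi(\tau)$ and the unit vectors $\mathbf e_0,\mathbf e_n$. Also, a nonzero exponential sum with $k$ terms has at most $k-1$ real zeros, counted with multiplicity.

For distinct $\tau_1,\dots,\tau_m$, the second fact shows that the $2m$ vectors $\boldsymbol\phi(\tau_j),\Lambda\boldsymbol\phi(\tau_j)$ are independent even when restricted to any $2m$ coordinates. The same holds for the $m$ vectors $\boldsymbol\phi(\tau_j)$ and any $m$ coordinates.

**Definition 7** *A pair $(\mathbf p,\mathbf c)\in C(\mathcal P^{\boldsymbol\lambda})$ is* regular of order $m\ge1$ *if $p_0,p_n>0$, the function $p$ has exactly $m$ real zeros $\tau_j$, each with $p''(\tau_j)>0$, and $\mathbf c=\sum_jw_j\boldsymbol\phi(\tau_j)$ with all $w_j>0$.*

**Proposition 8** *Regular pairs with any prescribed zeros exist for $1\le m\le n/2$. Near a regular pair and its parameters $(\boldsymbol\tau,\mathbf w)$, the equations*

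$$\langle\mathbf p,\boldsymbol\phi(\tau_j)\rangle=\langle\mathbf p,\Lambda\boldsymbol\phi(\tau_j)\rangle=0\quad(1\le j\le m),\qquad\mathbf c=\sum_jw_j\boldsymbol\phi(\tau_j) \tag{5}$$

*have independent differentials. Their solution manifold has dimension $n+1$ and projects diffeomorphically onto a neighborhood of the pair in $C(\mathcal P^{\boldsymbol\lambda})$.*

**Proof.** Choose $2m+1$ indices including $0$ and $n$, and a nonzero sum supported on them with double zeros at the $\tau_j$. By the bound on zeros, these zeros are exactly double, there are no others, and all $2m+1$ coefficients are nonzero. So this sum or its negative belongs to a regular pair.

The equations (5) already have independent derivatives with respect to $(\mathbf p,\mathbf c)$. The projection is an immersion because the vectors $\boldsymbol\phi(\tau_j),\Lambda\boldsymbol\phi(\tau_j)$ are independent.

A small perturbation of $p$ has positive end coefficients, is strictly convex near each $\tau_j$, and is positive elsewhere. Hence nearby solutions of (5) are complementary pairs. Conversely, the dual vector of a nearby complementary pair is a nonnegative combination of at most one vector $\boldsymbol\phi(\tau_j')$ for each $j$, where $\tau_j'$ is a zero near $\tau_j$. As this vector is close to $\mathbf c$, all $m$ terms occur, with weights close to the $w_j$. ■

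In particular, the regular pairs of each order $m\le n/2$ form a nonempty open subset of $C(\mathcal P^{\boldsymbol\lambda})$. The forms (1) vanish there and have independent differentials, so $2\le\rho_s\le n+1$ at every regular pair.

## 4 Main Results

**Theorem 9** *Let $\boldsymbol\lambda$ be independent, let $z$ be a regular pair of order $m$, where $2\le m\le n/2$, and put*

$$\sigma=\min\{2m-2,\ n-m-1\}.$$

1. *If $s<\sigma$, then the Taylor series of every complementarity relation of arity $s$ at $z$ lies in the ideal generated by $b_1$ and $b_2$. In particular, $\rho_s(\mathcal P^{\boldsymbol\lambda},z)=2$.*
2. *If $s\ge\sigma$, then $\rho_s(\mathcal P^{\boldsymbol\lambda},z)=n+1$.*

### 4.1 The auxiliary variety

Let $X=\{b_1=b_2=0,\ p_0p_n\ne0\}$. On $X$ we can solve rationally for $c_0$ and $c_n$, so $\mathbf x=(\mathbf p,c_1,\dots,c_{n-1})$ is a system of $2n$ coordinates.

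We replace the summands of $\mathbf c$ in (5) by unknown vectors:

$$Y=\{(\mathbf p,\mathbf v_1,\dots,\mathbf v_m,\boldsymbol\tau)\mid p_0p_n\ne0,\ \langle\mathbf p,\mathbf v_j\rangle=\langle\Lambda\mathbf p,\mathbf v_j\rangle=0\text{ for all }j\}.$$

The variety $Y$ maps to $X$ by $\mathbf c=\sum_j\mathbf v_j$. It has coordinates $(\mathbf x,\mathbf v,\boldsymbol\tau)$, where $\mathbf v$ consists of the entries $v_{ji}$ with $j<m$ and $0<i<n$. Let $o$ be the point over $z$ given by the zeros $\tau_j$ and the vectors $\mathbf v_j=w_j\boldsymbol\phi(\tau_j)$. Put $T_{ji}=v_{ji}/v_{j0}$. Then $S=\{\mathbf u=0\}$ is the solution manifold of (5).

**Lemma 10** *The forms $du_{ji}$ are independent at $o$, and condition* (A) *holds.*

**Proof.** The part of $Y$ where the vectors $\mathbf v_j,\Lambda\mathbf v_j$ are independent contains $o$. It is Zariski open in a vector bundle with fiber variable $\mathbf p$, whose base is open in the space of all $(\mathbf v_1,\dots,\mathbf v_m,\boldsymbol\tau)$. The $du_{ji}$ are independent on the base, which proves the first claim.

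The set $S$ contains an open part of the fiber over each nearby base point with $\mathbf v_j=w_j\boldsymbol\phi(\tau_j)$. The functions $\tau^ke^{\gamma\tau}$ with distinct pairs $(k,\gamma)$ are linearly independent. As $\boldsymbol\lambda$ is independent, it follows that the functions $\tau_j$, $w_je^{\lambda_0\tau_j}$ and $e^{\mu_i\tau_j}$ are algebraically independent. So these base points are Zariski dense, and (A) follows. ■

We now work over the fields $E\subset K$ of Section 2. The vectors $\mathbf v_j,\Lambda\mathbf v_j$ are independent over $K$, since they are independent at $o$. Put

$$h_j=\langle\Lambda^2\mathbf p,\mathbf v_j\rangle,\qquad W=\{\mathbf p,\Lambda\mathbf p\}^\perp\subset K^{n+1},$$

and let $V\subset W^m$ be the space of $m$-tuples with sum zero. The map $\delta\mapsto(\delta\mathbf v_1,\dots,\delta\mathbf v_m)$ sends the derivations of $K$ over $E$ onto $V$. Each $h_j$ is positive at $o$.

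**Lemma 11**

1. *If $j\ne l$, then $h_j/h_l\notin E$.*
2. *Let $(A,B)\in K^2\setminus\{0\}$. If $\mathbf g\in K^{n+1}$ is orthogonal to all $\mathbf v_j$ and $(A+B\Lambda)\mathbf g\in\operatorname{span}(\mathbf p,\Lambda\mathbf p,\Lambda^2\mathbf p)$, then $\mathbf g\in\operatorname{span}(\mathbf p,\Lambda\mathbf p)$.*

**Proof.** The vector $\Lambda^2\mathbf p$ is not orthogonal to $W$. So some derivation over $E$ has $\delta h_j=1$ and $\delta h_l=-1$. Then $\delta(h_j/h_l)=(h_j+h_l)/h_l^2\ne0$, which proves the first claim.

If $B=0$, the second claim follows from $h_1\ne0$. Otherwise scale the operator to $\Lambda-b$. Dividing a quadratic polynomial in $\Lambda$ by $\Lambda-b$, and subtracting an element of $\operatorname{span}(\mathbf p,\Lambda\mathbf p)$ from $\mathbf g$, we may assume $(\Lambda-b)\mathbf g=\kappa\mathbf p$.

If $b=\lambda_i$ for some $i$, then $\kappa=0$ and $\mathbf g\in K\mathbf e_i$. Since $v_{1i}\ne0$, we get $\mathbf g=0$.

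Otherwise $\mathbf g=\kappa(\Lambda-b)^{-1}\mathbf p$, and we may assume $\kappa=1$. The equation

$$0=\langle\mathbf g,\mathbf c\rangle=\sum_i\frac{p_ic_i}{\lambda_i-b}$$

shows that $b$ is algebraic over $E$. Thus $b\in E$ and $\mathbf g\in E^{n+1}$. Differentiating $\langle\mathbf g,\mathbf v_1\rangle=0$ over $E$ now gives $\mathbf g\perp W$, as required. ■

### 4.2 Arity below the threshold

The following estimate is the source of the number $\sigma$. Let $\vartheta=\langle\mathbf p,d\mathbf c\rangle=-\langle\mathbf c,d\mathbf p\rangle$, regarded as a form on $X$.

**Lemma 12** *Let $\omega\in\operatorname{span}(d\mathbf x)$ and $\mathbf a\in E^m$ satisfy $\omega-\sum_ja_jd\tau_j\in\operatorname{span}(d\mathbf u)$. Let $E'$ be the field generated over $E$ by the coefficients of $\omega$. Then either $\operatorname{trdeg}(E'/E)\ge\sigma$, or $\mathbf a=0$ and $\omega\in K\vartheta$.*

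**Proof.** Write $\omega=\langle\mathbf r,d\mathbf c\rangle-\langle\mathbf q,d\mathbf p\rangle$ with $\mathbf r,\mathbf q$ over $E'$. Because $db_1=db_2=0$ on $X$, we may add to $(\mathbf r,\mathbf q)$ any $E'$-combination of $(\mathbf p,-\mathbf c)$ and $(\Lambda\mathbf p,-\Lambda\mathbf c)$.

The tangent vectors to $Y$ annihilated by $d\mathbf u$ are given by

$$\dot{\mathbf v}_j=(\alpha_j+\dot\tau_j\Lambda)\mathbf v_j,\qquad\langle\dot{\mathbf p},\mathbf v_j\rangle=0,\qquad\langle\dot{\mathbf p},\Lambda\mathbf v_j\rangle=-h_j\dot\tau_j,$$

with arbitrary $\alpha_j$ and $\dot\tau_j$. Evaluating the hypothesis on these vectors shows that there are $A_j,B_j\in K$ with

$$\mathbf q=\sum_j(A_j+B_j\Lambda)\mathbf v_j,\qquad\langle\mathbf r,\mathbf v_j\rangle=0,\qquad\langle\Lambda\mathbf r,\mathbf v_j\rangle+B_jh_j=a_j. \tag{6}$$

Let $V_0\subset V$ be the image of the derivations of $K$ over $E'$. Its codimension is at most $\operatorname{trdeg}(E'/E)$, so it suffices to bound this codimension from below. Applying such a derivation to (6) gives

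$$\langle\mathbf r,\delta\mathbf v_j\rangle=0, \tag{7}$$

$$h_j\,\delta B_j=-\langle\Lambda\mathbf r+B_j\Lambda^2\mathbf p,\ \delta\mathbf v_j\rangle, \tag{8}$$

$$\sum_j(A_j+B_j\Lambda)\,\delta\mathbf v_j+\sum_j(\delta A_j+\delta B_j\Lambda)\mathbf v_j=0. \tag{9}$$

*Case 1: $\mathbf r\in\operatorname{span}(\mathbf p,\Lambda\mathbf p)$.* We may assume $\mathbf r=0$. If all pairs $(A_j,B_j)$ equal one pair $(A,B)$, then $Bh_j=a_j$ for all $j$. Lemma 11(1) gives $B=0$. Hence $\mathbf a=0$, $\mathbf q=A\mathbf c$, and $\omega=A\vartheta$.

Otherwise $\Phi=(A_j-A_l)+(B_j-B_l)\Lambda$ is nonzero for some $j,l$. Let $W'=W\cap(\Lambda^2\mathbf p)^\perp$, which has dimension $n-2$. Consider the tuples in $V$ with

$$\delta\mathbf v_j=-\delta\mathbf v_l=\mathbf f\in W'$$

and all other components zero. If such a tuple lies in $V_0$, then (8) shows that every $\delta B_k$ vanishes. By (9), $\Phi\mathbf f\in\operatorname{span}(\mathbf v_1,\dots,\mathbf v_m)$.

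The operator $\Phi$ is injective on $W'$, since its kernel lies on a coordinate axis and all $p_i$ are nonzero in $K$. The orthogonal complement of $\Phi W'$ therefore has dimension three, and contains a vector $\mathbf g\notin\operatorname{span}(\mathbf p,\Lambda\mathbf p)$. This vector satisfies $\Phi\mathbf g\in\operatorname{span}(\mathbf p,\Lambda\mathbf p,\Lambda^2\mathbf p)$. By Lemma 11(2), it is not orthogonal to all the $\mathbf v_k$. So $\Phi W'$ meets $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_m)$ in dimension at most $m-1$, and

$$\operatorname{codim}V_0\ge(n-2)-(m-1)=n-m-1.$$

*Case 2: $\mathbf r\notin\operatorname{span}(\mathbf p,\Lambda\mathbf p)$.* Put

$$\pi_{jl}=a_l+(B_j-B_l)h_l.$$

Form a graph on $\{1,\dots,m\}$ by joining $j\ne l$ whenever $\pi_{jl}$ or $\pi_{lj}$ is nonzero.

Suppose first that the graph is connected. The equations (7) define a subspace $V_1\supset V_0$ of codimension $m-1$ in $V$. It contains all tuples

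$$\delta\mathbf v_j=\sum_l\gamma_{jl}\mathbf v_l,\qquad\text{where }\sum_j\gamma_{jl}=0\text{ for every }l.$$

The off-diagonal entries $\gamma_{jl}$ are free parameters. Suppose such a tuple lies in $V_0$. By (6) and (8),

$$h_l\,\delta B_l=-\sum_j\gamma_{lj}\pi_{lj}.$$

On the other hand, the coefficient of $\Lambda\mathbf v_l$ in (9) gives

$$h_l\,\delta B_l=-h_l\sum_jB_j\gamma_{jl}=-\sum_j\gamma_{jl}\pi_{jl}.$$

Thus $\sum_{j\ne l}(\gamma_{jl}\pi_{jl}-\gamma_{lj}\pi_{lj})=0$ for every $l$. These are the flow conservation equations of a connected graph, so they have rank $m-1$. Hence $V_0$ has codimension at least $m-1$ in $V_1$, and at least $2m-2$ in $V$.

Suppose now that the graph is disconnected. If $\pi_{jl}=\pi_{lj}=0$ and $B_j\ne B_l$, then $h_j/h_l=-a_j/a_l\in E$, contrary to Lemma 11(1). So nonadjacent vertices have $B_j=B_l$ and $a_j=a_l=0$. It follows that $\mathbf a=0$ and that all $B_j$ have a common value $B$.

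Summing the last equation of (6) over $j$ gives

$$B=-\langle\Lambda\mathbf r,\mathbf c\rangle/\langle\Lambda^2\mathbf p,\mathbf c\rangle\in E'.$$

Let $\mathbf r'=\mathbf r+B\Lambda\mathbf p$. Both $\mathbf r'$ and $\Lambda\mathbf r'$ are defined over $E'$ and orthogonal to all $\mathbf v_j$. They are therefore orthogonal to every component of every tuple in $V_0$. By Lemma 11(2) they are independent modulo $\operatorname{span}(\mathbf p,\Lambda\mathbf p)$. Again $\operatorname{codim}V_0\ge2m-2$. ■

**Proof of Theorem 9(1).** We verify (B) and (C) for $s<\sigma$.

In the situation of (C), there are $\gamma_l\in K$ such that $\omega=\xi+\sum_{l\le k}\gamma_l\,dy_l$ satisfies the hypothesis of Lemma 12. Its coefficients lie in $E(\gamma_1,\dots,\gamma_k)$, which has transcendence degree at most $s$ over $E$. Hence $\mathbf a=0$.

If (B) fails, there are $y_0,\dots,y_k\in E$, $k\le s$, with independent differentials, and a nonzero form $\omega=\sum_l\gamma_l\,dy_l\in\operatorname{span}(d\mathbf u)$. Scale it so that one $\gamma_l$ equals $1$. Lemma 12 gives $\omega\in K\vartheta$. So $\vartheta$ is a combination of the $dy_l$, necessarily with coefficients in $E$.

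Consequently $d\vartheta=\sum_idp_i\wedge dc_i$ vanishes on the common kernel of the $dy_l$ in the tangent space of $X$. This kernel has dimension

$$2n-k-1\ge2n-\sigma>n+1.$$

That is impossible for an isotropic subspace of a symplectic space of dimension $2n+2$. Thus (B) holds.

Now let $f$ be a complementarity relation of arity $s$ at $z$. Its restriction to $X$ is a formula of arity $s$ in $\mathbf x$, and it vanishes on $S$ by Proposition 8. By Lemma 10 and Theorem 4, the Taylor series of this restriction is zero. Since $db_1$ and $db_2$ are independent at $z$, the Taylor series of $f$ lies in $(b_1,b_2)$. ■

### 4.3 Relations at the threshold

The next proposition contains Theorem 9(2). It needs no assumption on the exponents.

**Proposition 13** *Let $z$ be a regular pair of order $m\ge1$. If $s\ge1$ and $s\ge\min\{2m-2,\,n-m-1\}$, then $\rho_s(\mathcal P^{\boldsymbol\lambda},z)=n+1$.*

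**Proof.** We first find formulas $\hat\tau_j(\mathbf p,\mathbf c)$ of arity $s$ that equal the zeros $\tau_j$ on $C(\mathcal P^{\boldsymbol\lambda})$ near $z$.

*From the dual vector.* Write $\mathbf c=e^{\alpha+\beta\Lambda}\hat{\mathbf c}$ with $\hat c_0=\hat c_1=1$. Here $\alpha$, $\beta$ and $\hat{\mathbf c}$ are formulas of arity $1$. The vector $\hat{\mathbf c}$ is a positive combination of the $\boldsymbol\phi(\tau_j-\beta)$. The map from the $m$ nodes and $m$ weights of such a combination to its first $2m$ coordinates is a local diffeomorphism. Hence

$$\tau_j=\beta+\Gamma_j(\hat c_2,\dots,\hat c_{2m-1})$$

with analytic functions $\Gamma_j$ of $2m-2$ variables.

*From the primal vector.* Alternatively, write $\mathbf p=e^{\alpha+\beta\Lambda}\hat{\mathbf p}$ with $\hat p_0=\hat p_n=1$. The zeros of $\hat p$ are $\tau_j+\beta$. The primal vectors of regular pairs of order $m$ are locally defined by the vanishing of $m$ critical values, whose gradients $\boldsymbol\phi(\tau_j)$ are independent. So they form an analytic manifold of dimension $n+1-m$, invariant under the maps $e^{\alpha+\beta\Lambda}$. Its normalized slice has dimension $n-m-1$, and some $n-m-1$ entries of $\hat{\mathbf p}$ are local coordinates on it. Each $\tau_j+\beta$ is an analytic function of these entries.

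One of these two constructions has arity $s$. Given $\hat{\boldsymbol\tau}$, define $\hat{\mathbf w}$ by solving the first $m$ of the linear equations $\mathbf c=\sum_j\hat w_j\boldsymbol\phi(\hat\tau_j)$. Substituting $\hat{\boldsymbol\tau},\hat{\mathbf w}$ into (5) gives complementarity relations of arity $s$.

If their differentials annihilate a vector $\dot z$, then $(\dot z,d\hat{\boldsymbol\tau}(\dot z),d\hat{\mathbf w}(\dot z))$ is tangent to the solution manifold of (5). Thus $\dot z$ is tangent to $C(\mathcal P^{\boldsymbol\lambda})$, and the differentials have rank $n+1$. ■

**Corollary 14** *Let $\boldsymbol\lambda$ be independent and $n\ge4$.*

1. *Every regular pair admits $n+1$ complementarity relations of arity $s$ with independent differentials if and only if $s\ge\lfloor2(n-2)/3\rfloor$.*
2. *If $n\ge5$, then $\rho_1(\mathcal P^{\boldsymbol\lambda},z)=2$ at every regular pair $z$ of order at least two.*

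**Proof.** For every $m$,

$$3\min\{2m-2,\,n-m-1\}\le(2m-2)+2(n-m-1)=2(n-2).$$

The minimum equals $\lfloor2(n-2)/3\rfloor\ge1$ at $m=\lceil n/3\rceil$, and this $m$ lies between $2$ and $n/2$. The first claim follows from Theorem 9 and Proposition 13. For the second, $n\ge5$ and $2\le m\le n/2$ imply $\sigma\ge2$. ■

## 5 Related Cones

An invertible linear map $A$ identifies $C(\mathcal K)$ with $C(A\mathcal K)$ by a linear change of coordinates, which preserves arity. So our results do not depend on the basis chosen for the space of Müntz polynomials. They also apply to real exponential sums, which is the form in which we proved them.

### 5.1 Nonnegativity over an interval

**Corollary 15** *Let $\boldsymbol\lambda$ be independent, let $0<a<b$, and let $\mathcal K$ be the cone of Müntz polynomials nonnegative on $[a,b]$. Let $z$ be a regular pair of $\mathcal P^{\boldsymbol\lambda}$ of order $m\ge2$ with all $e^{\tau_j}\in(a,b)$. Then $\rho_s(\mathcal K,z)\le2$ for $s<\min\{2m-2,\,n-m-1\}$.*

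**Proof.** Near $z$ we have $C(\mathcal P^{\boldsymbol\lambda})\subset C(\mathcal K)$. Hence Theorem 9(1) applies to every relation for $\mathcal K$ at $z$. ■

### 5.2 Commensurable exponents

Some arithmetic assumption on the exponents is necessary.

**Proposition 16** *If all $\mu_i$ are integer multiples of a number $\gamma>0$, then $\rho_0(\mathcal P^{\boldsymbol\lambda},z)=n+1$ at every regular pair $z$.*

**Proof.** In the unknowns $e^{\gamma\tau_j}$ and $w_je^{\lambda_0\tau_j}$, the system (5) is equivalent to a polynomial system. By Proposition 8, $C(\mathcal P^{\boldsymbol\lambda})$ is therefore locally the graph of a Nash map. ■

The exponents $\lambda_i=2^i$ have distinct differences and distinct sums of three different terms, so they are generic in the sense of [9]. Thus the genericity condition of [9] cannot replace independence in Theorem 9.

## 6 Conclusion

For independent exponents, the two bilinear relations of [9] account for all relations in a very large class. At a regular pair of order $m\ge2$ the rank stays at two until the arity reaches $\min\{2m-2,\,n-m-1\}$, and then it becomes full. For $n\ge5$, a closed-form primal-dual system that is nonsingular at such pairs must therefore carry additional unknowns, such as the zeros in (5).

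We leave two questions open. How many additional unknowns are necessary when only functions of one variable are allowed? And what is the threshold when the rational span of the $\mu_i$ has dimension strictly between $1$ and $n$?

## Appendix: Proof of Lemma 5

The argument is a version, for fields that need not be finitely generated, of the familiar construction of a quotient from chains of maximal dimension; compare [6, Section IV.4].

We use two standard facts [8, Chapter III]. Algebraically independent extensions of an algebraically closed field are linearly disjoint. Also, a polynomial ideal defined over each of two subfields is defined over their intersection. The latter is a statement about a linear subspace in the monomial basis, and it holds for any set of variables.

We may assume that $E_1$ and $E_2$ are algebraically closed. Enlarge $\mathbb U$ so that its transcendence degree exceeds their cardinalities. Let $G$ be the group generated by $\operatorname{Aut}(\mathbb U/E_1)$ and $\operatorname{Aut}(\mathbb U/E_2)$. It fixes $I=E_1\cap E_2$ pointwise, and its action on $\Omega_{\mathbb U}$ preserves $\mathcal N$.

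For $\alpha\in G$, the space $\mathcal N$ has codimension at most $M$ in $\mathbb U\,\Omega_{\alpha E_2}$, and it lies in $\mathbb U\,\Omega_{E_2}$. Hence the image of $\mathbb U\,\Omega_{\alpha E_2}$ in $\Omega_{\mathbb U}/\mathbb U\,\Omega_{E_2}$ has dimension at most $M$. Equivalently,

$$\operatorname{trdeg}(\alpha E_2/E_2)\le M.$$

Choose $\alpha$ for which this transcendence degree takes its largest value $k$.

Choose $\gamma\in\operatorname{Aut}(\mathbb U/E_1)$ such that $E_2'=\gamma E_2$ is algebraically independent from $E_2$ over $E_1$. Then $E_2\cap E_2'=I$. After composing $\alpha$ on the left with an automorphism over $E_2$, we may assume that $\alpha E_2$ is algebraically independent from $E_2'$ over $E_2$. Thus

$$k=\operatorname{trdeg}(\alpha E_2/E_2E_2')\le\operatorname{trdeg}(\alpha E_2/E_2')=\operatorname{trdeg}(\gamma^{-1}\alpha E_2/E_2)\le k.$$

Equality holds throughout. So $\alpha E_2$ is algebraically independent from $E_2E_2'$ both over $E_2$ and over $E_2'$.

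The ideal of polynomial relations among the elements of $\alpha E_2$ over $E_2E_2'$ is therefore defined over $E_2$ and over $E_2'$, and hence over $I$. It follows that $\operatorname{trdeg}(\alpha E_2/I)=k$. Since $\alpha$ fixes $I$, we conclude that $\operatorname{trdeg}(E_2/I)=k\le M$. ■
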